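# Sharp Growth Conditions for Distribution Estimation in Panel Data with Heterogeneous Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the number of units $N$ may grow with the panel length $T$ if the distribution of unit-specific means, autocovariances, or autocorrelations is to be estimated at rate $\sqrt N$ without a model for the dynamics. Okui and Yanagi (2019) prove a functional central limit theorem when $N^{3+\epsilon}/T^4\to0$. We prove it under their assumptions when $N/T^{12/7}\to0$, and show that for the means no estimator admits a larger exponent under those assumptions. More generally, with $r$ moments and $s$ derivatives, a split-panel jackknife attains the exponent $rs/(r+s)$, which is optimal for means and autocovariances. We also obtain an expansion of the bias in powers of $1/T$ and the uniform validity of the cross-sectional bootstrap.

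## 1 Introduction

The level, volatility, and persistence of an economic variable often differ across households, firms, or goods. A simple way to describe these differences is to compute a time-series statistic for each unit and report the empirical distribution of the results. Each statistic is noisy, so this distribution is biased, and inference is reliable only if $T$ is long enough relative to $N$. The requirement matters because $N$ is usually much the larger dimension. The price data of Okui and Yanagi (2019), henceforth OY, have $N=2448$ and $T=72$.

OY's main result, their Theorem 2, concerns sample means, autocovariances, and autocorrelations. It gives a Gaussian limit for the empirical process when $N^{3+\epsilon}/T^4\to0$ for some $\epsilon>0$, so that $N$ grows more slowly than $T^{4/3}$. They assume mixing, slightly more than four moments for the terms being averaged, and three bounded derivatives of the distribution functions.

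We find the best exponent for this problem. Suppose that the terms being averaged have slightly more than $r$ moments, and that the distribution function of the unit-level statistic has smoothness $s$ uniformly in $T$. The critical exponent is
$$
\kappa:=\frac{rs}{r+s}.
$$
A split-panel jackknife of sufficiently high order is asymptotically equivalent to the empirical distribution of the true quantities when $N/T^\kappa\to0$. If $\kappa<2$, no correction is needed. OY's assumptions correspond to $(r,s)=(4,3)$, so the exponent $4/3$ in their theorem becomes $12/7$ with no change to the estimator or the hypotheses.

We then show that, for means and autocovariances, no procedure admits an exponent above $\kappa$. For the means, the counterexample satisfies every hypothesis of OY's theorem. The exponent $12/7$ is therefore the largest with which that theorem is true.

The positive results rest on an expansion of the bias in powers of $1/T$. Such expansions are usually derived by assuming that the law of the noise varies smoothly with the latent quantity. We make no such assumption. Smoothness of the marginal distribution of the statistic at every panel length forces the expansion to exist.

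**Paper organization.** Section 2 discusses earlier work. Sections 3 and 4 describe the data and the estimators. Section 5 gives the limit theory, Section 6 the lower bound, and Section 7 some open questions. All proofs are in Appendix A.

## 2 Related studies

Apart from OY, the closest study is Jochmans and Weidner (2024). For noisy measurements with a location–scale structure and bounded scales, they derive the leading bias of the empirical distribution. Centered limits then hold when $N/T^2\to0$, and after correction when $N/T^4\to0$ (we quote the 2019 arXiv version, which assumes zero skewness). Their structure delivers a given exponent with fewer moments and derivatives than we need, so our results do not contain theirs. We allow unbounded scales and noise whose shape and serial dependence vary across units, and we recover their bias formula in this larger model.

Leipus, Philippe, Pilipauskaitė, and Surgailis (2017) estimate the coefficient distribution in random-coefficient AR(1) panels. For $s\le1$, their sufficient condition already has the exponent $rs/(r+s)$. Their proof bounds the probability that the estimation error carries a unit across a threshold, and this argument cannot exploit $s>1$. We establish the formula for every $s$ and for unspecified dynamics, and we prove a converse.

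Bias expansions also appear in nested simulation, where the measurements are conditionally independent and the joint law of the latent quantity and the noise is assumed smooth (Gordy and Juneja, 2010; Giorgi, Lemaire, and Pagès, 2020). Okui and Yanagi (2020) study kernel estimators in the present model. Recent work on other targets includes Galvao, Hounyo, and Lin (2026) on quantiles of deterministic coefficients, Lee and Kennedy (2026) on smooth binomial mixing densities, and Liu (2027) on Wasserstein estimation from independent replicates.

Several of our tools are borrowed. The estimator is a split-panel jackknife in the sense of Dhaene and Jochmans (2015). Like OY, we separate the centered empirical process from its bias and smooth the latter. Comparing approximating polynomials on successive dyadic scales is a classical device in the theory of function spaces (Campanato, 1964), which we apply to the variable $1/T$. The lower bound combines perturbations with vanishing moments, familiar from deconvolution (Fan, 1991), with the random-sign argument for individual lower bounds (Györfi et al., 2002, Chapter 3).

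## 3 Settings

We adopt the sampling scheme of OY. Unit $i$ carries an unobserved effect $\alpha_i$. Given $\alpha_i$, its outcomes form a stationary real-valued series $\{y_{it}\}_{t\ge1}$. We observe the first $T$ outcomes of $N$ units. The law of $(\alpha_i,\{y_{it}\}_{t\ge1})$, called the data-generating process (DGP), does not depend on $N$ or $T$. Limits are taken along $T=T(N)\to\infty$.

Write $E(\cdot\mid i)$ for expectation given $\alpha_i$. For a fixed lag $k\ge0$, define
$$
\mu_i:=E(y_{it}\mid i),\quad w_{it}:=y_{it}-\mu_i,\quad 
\gamma_{k,i}:=E(w_{it}w_{i,t-k}\mid i),\quad \rho_{k,i}:=\gamma_{k,i}/\gamma_{0,i}.
$$
Let $\xi_i$ stand for $\mu_i$, $\gamma_{k,i}$, or $\rho_{k,i}$. The target is its cumulative distribution function (CDF), $F_0(a):=\Pr(\xi_i\le a)$.

For $s>0$ and $s_0:=\lceil s\rceil-1$, the Hölder norm of $G:\mathbb R\to\mathbb R$ is
$$
\|G\|_{(s)}:=\max_{0\le l\le s_0}\|G^{(l)}\|_\infty+\sup_{a\ne a'}\frac{|G^{(s_0)}(a)-G^{(s_0)}(a')|}{|a-a'|^{s-s_0}}.
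$$

## 4 Procedures

The unit-level statistic $\hat\xi_{i,T}$ is the appropriate one of
$$
\hat\mu_i:=\frac1T\sum_{t=1}^Ty_{it},\quad
\hat\gamma_{k,i}:=\frac1{T-k}\sum_{t=k+1}^T(y_{it}-\hat\mu_i)(y_{i,t-k}-\hat\mu_i),\quad
\hat\rho_{k,i}:=\frac{\hat\gamma_{k,i}}{\hat\gamma_{0,i}},
$$
with $0/0:=0$. Let $F_T$ be the CDF of $\hat\xi_{i,T}$ and $\mathbb F_N$ the empirical CDF of $\hat\xi_{1,T},\dots,\hat\xi_{N,T}$. The infeasible empirical CDF of $\xi_1,\dots,\xi_N$ is denoted by $\mathbb F_N^\xi$.

To define the jackknife of order $J\ge0$, put $T_l:=\lfloor T/l\rfloor$ for $l=1,\dots,J+1$. Take $l$ consecutive disjoint subpanels of length $T_l$. On each, compute the unit-level statistics and their empirical CDF, and let $\bar{\mathbb F}_{N,l}$ be the average of these $l$ functions. The estimator is
$$
\mathbb F_N^{(J)}:=\sum_{l=1}^{J+1}c_l\bar{\mathbb F}_{N,l},\qquad c_l:=\prod_{m\ne l}\frac{T_l}{T_l-T_m}.
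$$
For large $T$, the lengths $T_l$ are distinct and the weights are bounded. Lagrange interpolation at the nodes $1/T_l$ gives
$$
\sum_lc_l=1,\qquad \sum_lc_lT_l^{-j}=0\quad(1\le j\le J).\tag{1}
$$
In particular $\mathbb F_N^{(0)}=\mathbb F_N$, and $\mathbb F_N^{(1)}$ is the half-panel jackknife when $T$ is even.

The bootstrap version $\mathbb F_N^{(J)*}$ is computed in the same way from $N$ units drawn with replacement, each keeping its whole series.

## 5 Asymptotic analysis for the distribution estimators

### 5.1 Assumptions

Fix real numbers $r>2$ and $s>0$, and recall that $\kappa=rs/(r+s)$. Set $q:=r$ for the mean and $q:=2r$ for autocovariances and autocorrelations.

**Assumption 1.** *The pairs $(\alpha_i,\{y_{it}\}_{t\ge1})$ are i.i.d., with $\alpha_i$ in a Polish space. Given $\alpha_i$, the series is strictly stationary. If $\xi_i=\rho_{k,i}$, then $\gamma_{0,i}\ge\varepsilon$ almost surely for a constant $\varepsilon>0$.*

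**Assumption 2.** *The strong mixing coefficients of $\{y_{it}\}_{t\ge1}$ given $\alpha_i$ are bounded by a nonrandom sequence $\alpha(m)$. For some $\delta>0$,*
$$
E|w_{it}|^{q+\delta}<\infty,\qquad \sum_{m\ge0}(m+1)^{q/2-1}\alpha(m)^{\delta/(q+\delta)}<\infty.
$$

**Assumption 3.** *For some integer $T_*>k$, $\sup_{T\ge T_*}\|F_T\|_{(s)}<\infty$.*

The hypotheses of OY's Theorem 2 imply these assumptions with $r=4$ and $s=3$. Assumption 2 is their Assumptions 2 and 3 with $r_m=r_d=q$, read with a common $\delta$ as their use of Yokoyama's (1980) inequality requires. Assumption 3 follows from part (c) of their Assumption 4, 5, or 6. We do not need the conditional moment bounds in part (d). From their Assumption 6(e) we keep only the lower bound on $\gamma_{0,i}$.

**Example 1.** Let $\eta_i$ collect the features of unit $i$ other than its mean, such as its ARMA coefficients and innovation law. Suppose that, given $\eta_i$, the mean $\mu_i$ is independent of $\{w_{it}\}$ and has CDF $G(\cdot\mid\eta_i)$. With $\bar w_i:=\hat\mu_i-\mu_i$, we have $F_T(a)=E\,G(a-\bar w_i\mid\eta_i)$. Assumption 3 thus holds for the mean if $E\|G(\cdot\mid\eta_i)\|_{(s)}<\infty$. The innovations may be discrete.

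### 5.2 Bias expansion

Since $E\mathbb F_N=F_T$, the bias of the uncorrected estimator is $F_T-F_0$. Define
$$
\epsilon_{J,T}:=\begin{cases}T^{-\min(\kappa/2,\,J+1)}&\text{if }\kappa\ne2J+2,\\ T^{-\kappa/2}\log T&\text{if }\kappa=2J+2.\end{cases}
$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) The CDF $F_0$ is continuous. There are bounded continuous functions $b_j$, not depending on $T$, such that*
$$
\Big\|F_T-F_0-\sum_{1\le j<\kappa/2}b_jT^{-j}\Big\|_\infty=
\begin{cases}O(T^{-\kappa/2})&\text{if }\kappa/2\text{ is not an integer},\\ O(T^{-\kappa/2}\log T)&\text{otherwise}.\end{cases}
$$

*(b) For every $J\ge0$, $\|E\mathbb F_N^{(J)}-F_0\|_\infty=O(\epsilon_{J,T})$.*

The proof has two ingredients. First, smoothing $F_T-F_0$ with a higher-order kernel of bandwidth $h$ changes it by $O(h^s)$. The smoothed bias is a polynomial in $1/T$, up to an error $O(h^{-r}T^{-r/2})$. Balancing the two errors gives $T^{-\kappa/2}$.

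This is not enough, because the coefficients of the polynomial depend on $h$, and direct bounds on them diverge as $h\to0$. The second ingredient is that two neighboring bandwidths give two polynomials approximating the same sequence $F_T-F_0$ over a common range of $T$. Their coefficients must be close, and the differences can be summed over dyadic scales. This is where uniformity over $T$ in Assumption 3 is used. The kernel appears only in the proof.

### 5.3 Functional central limit theorem

Let $\mathbb G$ be the centered Gaussian process with covariance $F_0(a\wedge a')-F_0(a)F_0(a')$. The symbol $\leadsto$ denotes weak convergence in $\ell^\infty(\mathbb R)$.

**Theorem 2.** *Let Assumptions 1–3 hold. If $N,T\to\infty$ with $\sqrt N\epsilon_{J,T}\to0$, then*
$$
\sqrt N\,\big\|\mathbb F_N^{(J)}-\mathbb F_N^\xi\big\|_\infty\xrightarrow{p}0
\qquad\text{and}\qquad
\sqrt N\big(\mathbb F_N^{(J)}-F_0\big)\leadsto\mathbb G.
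$$
*In particular, if $2J+2>\kappa$, it suffices that $N/T^{\kappa}\to0$.*

Taking $(r,s)=(4,3)$ and $J=0$ gives the improvement of OY's theorem.

**Corollary 1.** *Under the assumptions on the DGP in Theorem 2 of OY, $\sqrt N(\mathbb F_N-F_0)\leadsto\mathbb G$ for means, autocovariances, and autocorrelations whenever $N,T\to\infty$ with $N^7/T^{12}\to0$.*

More moments or derivatives widen the range.

| $(r,s)$ | Uncorrected estimator | With jackknife |
|---|---|---|
| $(4,3)$ | $N=o(T^{12/7})$ | same |
| $(8,3)$ | $N=o(T^2)$ | $N=o(T^{24/11})$, $J=1$ |
| $(10,10)$ | $N=o(T^2)$ | $N=o(T^5)$, $J=2$ |

When $\kappa>2$, which for $s=3$ means $r>6$, we can also describe how the uncorrected estimator breaks down. Let $\Omega_i:=\gamma_{0,i}+2\sum_{m\ge1}\gamma_{m,i}$ be the long-run variance of unit $i$.

**Corollary 2.** *Let Assumptions 1–3 hold with $\kappa>2$. If $N/T^2\to c\in[0,\infty)$, then $\sqrt N(\mathbb F_N-F_0)\leadsto\mathbb G+\sqrt c\,b_1$.*

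*For $\xi_i=\mu_i$, the measure $A\mapsto E[\Omega_i\mathbf 1(\mu_i\in A)]$ has a continuously differentiable density $f_\Omega$, and $b_1=f_\Omega'/2$. In this case, unless $\Omega_i=0$ almost surely, $\sqrt N(\mathbb F_N-F_0)\leadsto\mathbb G$ if and only if $N/T^2\to0$.*

Since $f_\Omega(a)=E(\Omega_i\mid\mu_i=a)F_0'(a)$, this is the formula of Jochmans and Weidner (2024) with the long-run variance as the noise variance. Here the differentiability of $f_\Omega$ is part of the conclusion.

**Remark 1.** The jackknife estimate need not be monotone. The function $a\mapsto\min\{1,\sup_{a'\le a}\mathbb F_N^{(J)}(a')\}$ is a CDF, and it is at least as close to $\mathbb F_N^\xi$ in the uniform norm. Theorem 2 therefore applies to it too. OY's results on quantiles and the two-sample Kolmogorov–Smirnov test use the growth condition only through the functional limit, so they carry over to the new range.

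### 5.4 Cross-sectional bootstrap

OY justify the bootstrap for $\mathbb F_N(a)$ at a fixed $a$ and leave the uniform statement open. It holds with no restriction on the relative size of $N$ and $T$.

**Theorem 3.** *Let Assumptions 1–3 hold and $N,T\to\infty$. For every $J\ge0$, $\sqrt N(\mathbb F_N^{(J)*}-\mathbb F_N^{(J)})\leadsto\mathbb G$ conditionally on the data, in probability.*

Bootstrap uniform confidence bands for $F_0$ are thus asymptotically exact throughout the range of Theorem 2.

## 6 Optimality of the growth condition

The next theorem applies to every estimator based on the full panel. The unfavorable DGP does not vary with $N$ or $T$, as in Section 5 and in OY.

**Theorem 4.** *Let $\xi_i=\mu_i$, or $\xi_i=\gamma_{k,i}$ for some $k\ge0$. Fix $r>2$, $s>0$, and $\kappa'>\kappa$, and suppose that $N\ge T(N)^{\kappa'}$ for infinitely many $N$. There is $\eta>0$ such that, for every sequence of estimators $\hat F_N$, some DGP satisfying Assumptions 1–3 has*
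$$
\limsup_{N\to\infty}\ \sup_{a\in\mathbb R}\ \Pr\Big(|\hat F_N(a)-F_0(a)|\ge N^{-1/2+\eta}\Big)\ge\frac12.
$$
*Given $\alpha_i$, the outcomes in this DGP are Gaussian. They are independent over time for the mean and $k$-dependent for the autocovariance. For $\xi_i=\mu_i$ and $(r,s)=(4,3)$, the DGP satisfies all the assumptions on the DGP in Theorem 2 of OY.*

The construction explains the form of $\kappa$. Smoothness permits a group of units of mass $h^s$ whose values $\xi_i$ lie in an interval of length $h$. The moment condition permits this group to have a noise scale of nearly $h^{-s/r}$. Its distribution within the interval cannot be resolved when $h^{-s/r}/\sqrt T$ is much larger than $h$. At the boundary, the group has mass $T^{-\kappa/2}$.

## 7 Conclusion

In panels with unspecified heterogeneous dynamics, the admissible growth of $N$ is governed by $1/\kappa=1/r+1/s$. The split-panel jackknife reaches this exponent without a bandwidth, and the cross-sectional bootstrap supplies uniform bands. Under the assumptions of OY the exponent is $12/7$, and their uncorrected estimator already attains it.

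**Future work.** Theorem 4 identifies the exponent but does not settle the boundary $N=T^{\kappa+o(1)}$. For autocovariances, it proves optimality under our assumptions, and we do not claim that the counterexample meets OY's additional Assumption 5(d). For autocorrelations we prove sufficiency only. Their scale invariance may allow a larger exponent for a given number of moments.

## A Appendix: Proofs and technical lemmas

Section A.1 proves the theorems using the lemmas in Section A.2. The letter $C$ denotes finite nonrandom constants that do not depend on $N$, $T$, the bandwidth, the evaluation point, or the index $n$ of a scale.

### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 1

Let $D:=\lceil r/2\rceil-1\ge1$ be the largest integer below $r/2$. As $\kappa<r$, every integer $j\le\kappa/2$ satisfies $j\le D$.

*Step 1: Smoothing.* Choose $K\in C_c^\infty(\mathbb R)$ with $\int K=1$ and $\int u^lK(u)\,du=0$ for $1\le l\le\lceil s\rceil$. Put
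$$
S_hG(a):=\int G(a-hu)K(u)\,du,\qquad g_{a,h}(x):=\int_{-\infty}^{(a-x)/h}K(u)\,du.
$$
By Fubini's theorem, $S_hF_T(a)=Eg_{a,h}(\hat\xi_{i,T})$ and $S_hF_0(a)=Eg_{a,h}(\xi_i)$. Taylor's theorem and Assumption 3 give
$$
\|S_hF_T-F_T\|_\infty\le Ch^s\qquad(T\ge T_*).\tag{2}
$$
By Lemma 2(a), $\hat\xi_{i,T}\to\xi_i$ in probability. Letting $T\to\infty$ in (2) gives $|S_hF_0-F_0|\le Ch^s$ at continuity points of $F_0$, and then everywhere by right continuity. Hence (2) also holds for $F_0$. In particular, $F_0$ is a uniform limit of continuous functions.

*Step 2: A polynomial for each scale.* Let $\mathcal N:=\{2^mT_*:m\ge0\}$. For $n\in\mathcal N$, set $h_n:=n^{-r/(2r+2s)}$, so that
$$
h_n^s=h_n^{-r}n^{-r/2}=n^{-\kappa/2}.
$$
With the functionals $L_j$ of Lemma 3, define $B_{j,n}(a):=L_j(g_{a,h_n})$. By the bound on $L_j$ in that lemma, each $B_{j,n}$ is bounded and continuous.

We have $\|g_{a,h}^{(l)}\|_\infty\le Ch^{-l}$ for $0\le l\le\lceil r\rceil$. Lemma 3 with $\lambda=1/h_n$, together with Step 1, shows that for every integer $T\ge n$,
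$$
\Big\|F_T-F_0-\sum_{j=1}^DB_{j,n}T^{-j}\Big\|_\infty\le Ch_n^s+Ch_n^{-r}T^{-r/2}\le Cn^{-\kappa/2}.\tag{3}
$$

*Step 3: Comparing scales.* For $l=1,\dots,D$, apply (3) at $T=2nl$, once with scale $n$ and once with scale $2n$. Subtraction gives
$$
\Big\|\sum_{j=1}^Dl^{-j}(2n)^{-j}(B_{j,2n}-B_{j,n})\Big\|_\infty\le Cn^{-\kappa/2}.
$$
The $D\times D$ matrix $(l^{-j})$ is a Vandermonde matrix with rescaled rows. It is invertible and does not depend on $n$. Therefore
$$
\|B_{j,2n}-B_{j,n}\|_\infty\le Cn^{j-\kappa/2}\qquad(n\in\mathcal N,\ 1\le j\le D).
$$
For $j<\kappa/2$, these differences are summable over $\mathcal N$, so $B_{j,n}$ converges uniformly to a bounded continuous function $b_j$. For $j\ge\kappa/2$, we sum the differences from $T_*$ up to $n$. The resulting bounds are
$$
\begin{aligned}
\|B_{j,n}-b_j\|_\infty&\le Cn^{j-\kappa/2}&&(j<\kappa/2),\\
\|B_{j,n}\|_\infty&\le C(1+\log n)&&(j=\kappa/2),\\
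\|B_{j,n}\|_\infty&\le Cn^{j-\kappa/2}&&(j>\kappa/2).
\end{aligned}\tag{4}
$$

*Step 4: Conclusion.* For (a), choose $n\in\mathcal N$ with $n\le T<2n$ and insert (4) into (3).

For (b), stationarity gives $E\mathbb F_N^{(J)}=\sum_lc_lF_{T_l}$. Choose $n\in\mathcal N$ with $n\le T_{J+1}<2n$, so that $n$ is of order $T$. Apply (3) with this same $n$ at each $T_l$. By (1) and the boundedness of the weights,
$$
\|E\mathbb F_N^{(J)}-F_0\|_\infty\le CT^{-\kappa/2}+C\sum_{J<j\le D}T^{-j}\|B_{j,n}\|_\infty.
$$
By (4), the $j$-th summand is $O(T^{-j})$ if $j<\kappa/2$, $O(T^{-\kappa/2}\log T)$ if $j=\kappa/2$, and $O(T^{-\kappa/2})$ if $j>\kappa/2$. Since $j\ge J+1$, each is $O(\epsilon_{J,T})$. ∎

#### A.1.2 Proof of Theorem 2

Fix one of the finitely many subpanels, of length $T_l$. Apply Lemma 4 with $X_i$ the statistic computed on that subpanel and $Y_i=\xi_i$. Theorem 1(a) gives $\Delta\to0$. For fixed $m$, each $d_j\to0$, because $X_i-\xi_i\to0$ in probability and $F_0$ is continuous.

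Let $N\to\infty$ and then $m\to\infty$. It follows that the centered empirical process of the subpanel differs from $\sqrt N(\mathbb F_N^\xi-F_0)$ by $o_p(1)$ in the uniform norm. The weights on the subpanels are bounded and sum to one, so
$$
\big\|\sqrt N(\mathbb F_N^{(J)}-E\mathbb F_N^{(J)})-\sqrt N(\mathbb F_N^\xi-F_0)\big\|_\infty\xrightarrow{p}0.\tag{5}
$$
This holds for any relative growth of $N$ and $T$. Theorem 1(b) now gives the first assertion, and Donsker's theorem gives the second. ∎

#### A.1.3 Proof of Corollary 2

As $\kappa>2$, Theorem 1(a) gives $T(F_T-F_0)\to b_1$ uniformly. Together with (5), this proves the first claim.

For the mean, take $\phi\in C_c^\infty(\mathbb R)$ and let $g$ be a primitive of $\phi$. Integration by parts gives
$$
T\{Eg(\hat\mu_i)-Eg(\mu_i)\}=-\int\phi\,T(F_T-F_0)\to-\int\phi\,b_1.
$$
Now expand $g(\mu_i+\bar w_i)$ to second order. The linear term has mean zero. The remainder is at most $C|\bar w_i|^{\min(r,3)}$, whose mean is $o(1/T)$ by Lemma 2(a). By Lemma 1(a), $TE(\bar w_i^2\mid i)\to\Omega_i$, with the integrable bound $C\nu_i^2$, where $\nu_i$ is defined in Section A.2. Hence
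$$
-\int\phi\,b_1=\tfrac12E[\Omega_i\phi'(\mu_i)].
$$
The finite measure in the statement thus has distributional derivative $2b_1$, which is continuous. It therefore has a $C^1$ density with $f_\Omega'=2b_1$.

If $b_1\equiv0$, then $f_\Omega$ is constant and integrable, so it vanishes and $\Omega_i=0$ almost surely. Otherwise choose $a$ with $b_1(a)\ne0$. Along any subsequence with $N/T^2\to c\in(0,\infty]$, (5) shows that $\sqrt N(\mathbb F_N(a)-F_0(a))$ has a shifted limit or diverges. ∎

#### A.1.4 Proof of Theorem 3

Condition on the data and on $\xi_1,\dots,\xi_N$, and let each resampled unit carry its $\xi_i$. For a fixed subpanel, apply Lemma 4 to i.i.d. draws from the empirical law of the pairs $(X_i,\xi_i)$ used in Section A.1.2.

Now $\Delta$ and $d_j$ are random. The Dvoretzky–Kiefer–Wolfowitz inequality and Theorem 1(a) give $\Delta\to0$ in probability. Each $d_j$ is a sample frequency whose expectation tends to zero. Letting $N\to\infty$, then $m\to\infty$, and summing over subpanels, we obtain
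$$
E^*\Big[1\wedge\big\|\sqrt N(\mathbb F_N^{(J)*}-\mathbb F_N^{(J)})-\sqrt N(\mathbb F_N^{\xi*}-\mathbb F_N^\xi)\big\|_\infty\Big]\xrightarrow{p}0.
$$
The second process is the ordinary bootstrap process of an i.i.d. sample from $F_0$. It converges to $\mathbb G$ conditionally in probability (van der Vaart and Wellner, 1996, Theorem 3.6.1). The first process therefore does too, and its conditional law depends only on the observed data. ∎

#### A.1.5 Proof of Theorem 4

*Step 1: A family of DGPs.* Choose $p>r$ with $1/p+1/s>1/\kappa'$. Then choose $\eta\in(0,1/4)$ so small that
$$
\zeta:=\Big(\frac12-2\eta\Big)\Big(\frac1p+\frac1s\Big)-\frac1{2\kappa'}>0,
$$
and fix an integer $m\ge1/\zeta$. Take increasing sample sizes $N_n$ with $N_n\ge T(N_n)^{\kappa'}$ and $N_n^\eta\ge4^n$. For $n\ge1$, put
$$
h_n:=N_n^{-(1/2-2\eta)/s},\qquad V_n:=h_n^{-s/p},\qquad \pi_n:=2^{-n-1}h_n^s.
$$
Also put $h_0:=1$, $V_0:=2$, and $\pi_0:=1-\sum_{n\ge1}\pi_n\ge1/2$. These choices give
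$$
\sum_n\pi_nh_n^{-s}<\infty,\qquad \sum_n\pi_nV_n^p<\infty,\qquad 
\tau_n:=\frac{\sqrt{T(N_n)}\,h_n}{V_n}\le N_n^{-\zeta}\quad(n\ge1).\tag{6}
$$

Let $\varphi$ be a $C^\infty$ density supported on $[0,1]$ and positive on $(0,1)$. Let $\psi:=\phi^{(m)}$, where $\phi\in C_c^\infty(0,1)$ is nonzero and scaled so that $|\psi|\le\varphi$. Fix $x_0$ with $c_0:=|\int_0^{x_0}\psi|>0$.

Each sign sequence $\omega\in\{-1,1\}^{\mathbb N}$ defines a DGP $P_\omega$ as follows. A unit has type $n$ with probability $\pi_n$. A unit of type $n\ge1$ draws $X$ from the density $\varphi+\omega_n\psi$. A unit of type $0$ draws $X$ from a fixed $C^\infty$ density supported on $[-1,2]$ and positive on $[0,1]$. The unit effect is $(n,X)$. With $e_t$ i.i.d. standard normal and independent of $(n,X)$, the outcomes are:

- For the mean, $y_t:=h_nX+V_ne_t$, so that $\xi=h_nX$.
- For the autocovariance, $y_t:=\sqrt v\,z_t$ with $v:=V_n+h_nX\ge1$. Here $z_t:=e_t$ if $k=0$ and $z_t:=e_t+e_{t-k}$ if $k\ge1$, so that $\xi=v$.

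*Step 2: The assumptions hold.* Assumption 1 is immediate. The mixing coefficients vanish beyond a finite lag, and the second sum in (6) gives the moment condition of Assumption 2 with $q+\delta=p$ or $2p$.

The CDF $G_n$ of $\xi$ within type $n$ satisfies $\|G_n\|_{(s)}\le Ch_n^{-s}$. For the mean, the CDF of $\hat\xi$ within type $n$ is a Gaussian convolution of $G_n$ and obeys the same bound.

For the autocovariance, $\hat\xi=vA_T$, where $A_T$ is the sample autocovariance of $\{z_t\}$ and is independent of $v$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. Within type $n$,
$$
\Pr(vA_T\le a)=E\big[(1-\chi(A_T))\Pr(vA_T\le a\mid A_T)\big]+E\int_{-\infty}^{a/v}\chi(u)p_T(u)\,du,
$$
where $p_T$ is the density in Lemma 5. In the first term $|A_T|\ge1/4$, and the conditional probability is $G_n(a/A_T)$ or $1-G_n(a/A_T)$. That term has Hölder norm at most $Ch_n^{-s}$. By Lemma 5 and $v\ge1$, the second term has Hölder norm at most $C$ for all $T$ beyond a threshold that does not depend on $n$.

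In both cases, summing over types and using (6) verifies Assumption 3.

For the mean with $(r,s)=(4,3)$, the same summation shows that $F_0$ and all $F_T$ have three continuous derivatives, bounded uniformly in $T$. This is OY's Assumption 4(a)–(c). Their remaining condition 4(d) requires $TE(\bar w_i^2\mid\mu_i=a)$ to be bounded. Types $n\ge1$ have means in $[0,1]$, where the density of type $0$ is bounded below. Since $p>4$,
$$
TE(\bar w_i^2\mid\mu_i=a)\le4+C\sum_{n\ge1}\pi_nV_n^2h_n^{-1}\le4+C\sum_{n\ge1}2^{-n}h_n^{2-6/p}<\infty.
$$

*Step 3: The sign $\omega_n$ cannot be learned.* Fix $n\ge1$ and let $T=T(N_n)$. Let $f_x$ be the density of $y=(y_1,\dots,y_T)$ given type $n$ and $X=x\in[0,1]$. We claim that
$$
\big\|\partial_x^j\log f_x\big\|_{L^m(f_x)}\le C\tau_n^j\qquad(1\le j\le m).\tag{7}
$$
For the mean, the first derivative is $N(0,\tau_n^2)$, the second equals $-\tau_n^2$, and the others vanish.

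For the autocovariance, let $\Sigma$ be the nonsingular covariance matrix of $(z_1,\dots,z_T)$. Under $f_x$, the variable $Q:=y^\top\Sigma^{-1}y/v$ is $\chi_T^2$, and
$$
\partial_x^j\log f_x=\frac{(j-1)!}{2}\Big(-\frac{h_n}{v}\Big)^j(T-jQ).
$$
The $L^m$ norm of $T-jQ$ is at most $C\sqrt T$ for $j=1$, and at most $CT\le CT^{j/2}$ for $j\ge2$. As $v\ge V_n$, (7) follows.

The ratio $\partial_x^mf_x/f_x$ is a finite sum of products of these derivatives, with orders adding to $m$. Hölder's inequality gives $\int|\partial_x^mf_x|\,dy\le C\tau_n^m\le C/N_n$. Integrating by parts $m$ times,
$$
\int\Big|\int\psi(x)f_x(y)\,dx\Big|\,dy=\int\Big|\int\phi(x)\,\partial_x^mf_x(y)\,dx\Big|\,dy\le\frac C{N_n}.
$$
Reversing $\omega_n$ changes the density of one unit's series by $\pm2\pi_n\int\psi(x)f_x\,dx$. It therefore changes the law of the sample of $N_n$ units by at most $C\pi_n$ in total variation, whatever the other signs.

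*Step 4: Selecting one DGP.* Let $a_n:=h_nx_0$ for the mean and $a_n:=V_n+h_nx_0$ for the autocovariance. Reversing $\omega_n$ moves $F_0(a_n)$ by
$$
2\pi_nc_0\ge2^nc_0N_n^{-1/2+\eta},
$$
which exceeds $2N_n^{-1/2+\eta}$ for large $n$. Define
$$
R_n(\omega):=P_\omega\big(|\hat F_{N_n}(a_n)-F_0^\omega(a_n)|\ge N_n^{-1/2+\eta}\big).
$$
If $\omega$ and $\omega'$ differ only in coordinate $n$, an estimate cannot be within $N_n^{-1/2+\eta}$ of both targets. Step 3 then gives $R_n(\omega)+R_n(\omega')\ge1-C\pi_n$.

Draw the signs independently and uniformly. Then $E_\omega R_n\ge1/2-C\pi_n$. Fatou's lemma applied to $1-R_n$ gives $E_\omega\limsup_nR_n\ge1/2$. Hence some fixed $\omega$ has $\limsup_nR_n(\omega)\ge1/2$. ∎

### A.2 Technical lemmas

**Lemma 1.**

*(a) (Davydov, 1968.) Let $X$ and $Y$ be measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$. If $a,b>1$ and $1/a+1/b<1$, then*
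$$
|\operatorname{cov}(X,Y)|\le12\,\alpha^{1-1/a-1/b}\|X\|_{L^a}\|Y\|_{L^b}.
$$

*(b) (Shao and Yu, 1996, Theorem 4.1.) Let $2<a<b$. Let $\{X_t\}$ be centered, with strong mixing coefficients at most $C_0m^{-\theta}$, where $\theta\ge ab/\{2(b-a)\}$. Then*
$$
E\Big|\sum_{t=1}^TX_t\Big|^a\le C_1T^{a/2}\max_{t\le T}\|X_t\|_{L^b}^a,
$$
*where $C_1$ depends only on $a$, $b$, $\theta$, and $C_0$.*

For the next two lemmas, let $U_T$ be $\hat\mu_i-\mu_i$ for the mean, $\hat\gamma_{k,i}-\gamma_{k,i}$ for the autocovariance, and the vector $(\hat\gamma_{k,i}-\gamma_{k,i},\,\hat\gamma_{0,i}-\gamma_{0,i})$ for the autocorrelation. Put
$$
\nu_i:=1+\{E(|w_{it}|^{q+\delta}\mid i)\}^{1/(q+\delta)},
$$
so that $E\nu_i^q<\infty$.

Call a sequence $(Z_T)_{T>k}$ of functions of $\alpha_i$ *regular of weight $d$* if
$$
Z_T=\sum_{0\le j<r/2}z_jT^{-j}+R_T,\qquad |z_j|\le C\nu_i^d,\qquad |R_T|\le C\nu_i^dT^{-r/2},
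$$
where the $z_j$ do not depend on $T$. Sums of regular sequences are regular. So are products, for which the weights add and the constant terms $z_0$ multiply. The sequence $T/(T-k)$ is regular of weight zero.

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) $E(|U_T|^r\mid i)\le C\nu_i^qT^{-r/2}$.*

*(b) The conditional expectation of any monomial in $U_T$ of degree at least one and below $r$ is regular of weight $q$, with constant term zero.*

*Proof.* We work given $\alpha_i$ and omit $i$. Mixing coefficients are nonincreasing, so we may assume that $\alpha(m)$ is nonincreasing and at most one. Let $\beta(m):=\alpha(m)^{\delta/(q+\delta)}$ for $m\ge1$ and $\beta(m):=1$ for $m\le0$.

A *basic average* is $\bar X=T^{-1}\sum_{t=1+a}^{T-b}X_t$ with $a,b\in\{0,k\}$, where $X_t$ is either $w_t$ (degree one) or $w_tw_{t-a}-\gamma_a$ (degree two). Define the basic averages
$$
\bar Z:=\frac1T\sum_{t=k+1}^T(w_tw_{t-k}-\gamma_k),\quad 
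\bar w':=\frac1T\sum_{t=k+1}^Tw_t,\quad 
\bar w'':=\frac1T\sum_{t=1}^{T-k}w_t.
$$
Then, exactly,
$$
\hat\mu-\mu=\bar w,\qquad 
\hat\gamma_k-\gamma_k=\frac T{T-k}\{\bar Z-\bar w(\bar w'+\bar w'')\}+\bar w^2.\tag{8}
$$
The same identity with lag zero applies to $\hat\gamma_0$.

(a) Assumption 2 and monotonicity give $\beta(m)\le Cm^{-q/2}$. Thus $\alpha(m)\le Cm^{-\theta}$ with $\theta=q(q+\delta)/(2\delta)$. Lemma 1(b) with exponents $(q,q+\delta)$ bounds the $q$-th absolute moment of a basic average of degree one by $C\nu^qT^{-q/2}$. This settles the mean.

When $q=2r$, the degree-two sequences have mixing coefficients at most $\alpha(m-k)$ for $m>k$. Lemma 1(b) with exponents $(r,(q+\delta)/2)$ needs only the decay rate $\theta/2$. It bounds the $r$-th absolute moment of their averages by $C\nu^qT^{-r/2}$. The claim follows from (8).

(b) By (8), a monomial in $U_T$ of degree below $r$ is a linear combination of products of basic averages of total degree at most $q$. The coefficients are regular of weight zero. Moments are sums of products of joint cumulants, and first cumulants vanish here. It therefore suffices to prove the following claim: for $n\ge2$ basic averages of total degree $d\le q$, $\operatorname{cum}(\bar X_1,\dots,\bar X_n)$ is regular of weight $d$ with constant term zero.

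For $u\in\mathbb Z^n$ with $u_1=0$, stationarity allows us to define
$$
\Gamma(u):=\operatorname{cum}(X_{1,t+u_1},\dots,X_{n,t+u_n}).
$$
The number of $t$ with $1+a_l\le t+u_l\le T-b_l$ for every $l$ is $(T-c(u))_+$, where
$$
c(u):=\max_l(a_l-u_l)+\max_l(b_l+u_l).
$$
With $e_c:=\sum_{u:c(u)=c}\Gamma(u)$, multilinearity gives
$$
\operatorname{cum}(\bar X_1,\dots,\bar X_n)=T^{-(n-1)}\sum_{0\le c<T}e_c-T^{-n}\sum_{0\le c<T}c\,e_c.\tag{9}
$$

Let $R(u):=\max_lu_l-\min_lu_l$. Then $R(u)\le c(u)\le R(u)+2k$. Fixing $R(u)$ and the positions of the extreme coordinates leaves $n-2$ free coordinates. So at most $C(c+1)^{n-2}$ vectors have $c(u)=c$.

Split the variables into an earlier and a later group at the largest gap between consecutive times. The groups depend on outcomes at least $g:=\lfloor R(u)/(n-1)\rfloor-k$ periods apart. Write $\Gamma(u)$ as a polynomial in joint moments, and replace each moment by the product of the moments of its earlier and later factors. The result is the joint cumulant of two independent nonempty groups, which is zero.

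Consider a moment whose two parts have degrees $d_1,d_2\ge1$. Lemma 1(a), with exponents $(q+\delta)/d_1$ and $(q+\delta)/d_2$, shows that the replacement changes it by at most $C\nu^{d_1+d_2}\beta(g)$, because $d_1+d_2\le q$. For $g\le0$, this bound follows from Hölder's inequality, which also bounds the other factors. Hence $|\Gamma(u)|\le C\nu^d\beta(g)$, and
$$
|e_c|\le C\nu^d(c+1)^{n-2}\beta\big(\lfloor(c-2k)/(n-1)\rfloor-k\big).
$$

By Assumption 2 and $r\le q$, each term in (9) thus has the form $T^{-j}\sum_{c<T}f_c$, with $j\in\{n-1,n\}$ and
$$
\sum_{c\ge0}(c+1)^{r/2-j}|f_c|\le C\nu^d.
$$
If $j<r/2$, the term differs from $T^{-j}\sum_{c\ge0}f_c$ by at most $T^{-j}\sum_{c\ge T}|f_c|\le C\nu^dT^{-r/2}$. If $j\ge r/2$, the whole term is at most $C\nu^dT^{-r/2}$ in absolute value, since $c+1\le T$. As $j\ge1$, no constant term arises. ∎

**Lemma 3.** *Let Assumptions 1 and 2 hold. There are linear functionals $L_j$, $1\le j<r/2$, not depending on $T$, with $|L_j(g)|\le C\max_{l\le\lceil r\rceil}\|g^{(l)}\|_\infty$ and the following property. If $\lambda\ge1$ and $g$ is smooth with $\|g^{(l)}\|_\infty\le\lambda^l$ for $0\le l\le\lceil r\rceil$, then for all $T>k$,*
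$$
\Big|Eg(\hat\xi_{i,T})-Eg(\xi_i)-\sum_{1\le j<r/2}L_j(g)T^{-j}\Big|\le C\lambda^rT^{-r/2},
$$
*where $C$ does not depend on $g$ or $\lambda$.*

*Proof.* For the mean and the autocovariance, let $\Phi(u):=\xi_i+u$ and $\varepsilon_0:=1$. For the autocorrelation, let $\Phi(u):=(\gamma_{k,i}+u_1)/(\gamma_{0,i}+u_2)$ and $\varepsilon_0:=\min(\varepsilon/2,1)$. Then $\hat\xi_{i,T}=\Phi(U_T)$ whenever $|U_T|\le\varepsilon_0$.

On $|u|\le\varepsilon_0$, the derivatives of $\Phi$ of orders $1,\dots,\lceil r\rceil$ are bounded by a nonrandom constant. For the ratio, this follows from $|\gamma_{k,i}|\le\gamma_{0,i}$ and $\gamma_{0,i}+u_2\ge\gamma_{0,i}/2\ge\varepsilon/2$. The derivatives of $g\circ\Phi$ of order $l$ are therefore bounded by $C\lambda^l$ on that set.

Let $P$ be the Taylor polynomial of $g\circ\Phi$ at zero of degree $\lceil r\rceil-1$. We claim that
$$
|g(\hat\xi_{i,T})-P(U_T)|\le C(\lambda|U_T|)^r.
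$$
If $\lambda|U_T|\le\varepsilon_0$, Taylor's theorem gives the bound $C(\lambda|U_T|)^{\lceil r\rceil}$. Otherwise the left side is at most $1+|P(U_T)|\le C(\lambda|U_T|)^{\lceil r\rceil-1}$. Each bound implies the claim in its own case. By Lemma 2(a), the expected error is at most $C\lambda^rT^{-r/2}$.

The constant term of $P$ is $g(\xi_i)$. Its other coefficients are functions of $\alpha_i$, are linear in $g$, and are bounded by $C\lambda^r$. Apply Lemma 2(b) to each monomial and integrate over $\alpha_i$, using $E\nu_i^q<\infty$. Define $L_j(g)$ as the resulting coefficient of $T^{-j}$. The remainders contribute at most $C\lambda^rT^{-r/2}$. The bound on $L_j$ follows from the case $\lambda=1$ by linearity. ∎

Let $\mathbb U_N$ be the uniform empirical process, and put
$$
\varpi_N(x):=E\Big[1\wedge\sup_{|u-u'|\le x}|\mathbb U_N(u)-\mathbb U_N(u')|\Big].
$$
By Donsker's theorem, $\lim_{x\downarrow0}\limsup_N\varpi_N(x)=0$.

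**Lemma 4.** *Let $(X_i,Y_i)$, $i\le N$, be i.i.d. with marginal CDFs $G$ and $H$. Let $\mathbb G^X$ and $\mathbb G^Y$ be their centered, $\sqrt N$-scaled empirical processes. Suppose that $F_0$ is continuous, and choose $a_j$ with $F_0(a_j)=j/m$ for $1\le j<m$. Put*
$$
\Delta:=\|G-F_0\|_\infty\vee\|H-F_0\|_\infty,\qquad d_j:=\Pr\{\mathbf 1(X_1\le a_j)\ne\mathbf 1(Y_1\le a_j)\}.
$$
*Then*
$$
E\big[1\wedge\|\mathbb G^X-\mathbb G^Y\|_\infty\big]\le2\varpi_N(1/m+2\Delta)+\sum_{j=1}^{m-1}\sqrt{d_j}.
$$

*Proof.* Set $a_0:=-\infty$ and $a_m:=\infty$. On each cell $[a_j,a_{j+1})$, both $G$ and $H$ vary by at most $1/m+2\Delta$. By the quantile transformation, $\mathbb G^X$ has the law of $\mathbb U_N\circ G$ and $\mathbb G^Y$ has the law of $\mathbb U_N\circ H$. Their oscillations within cells account for the first term. Both processes vanish at $a_0$. At each other $a_j$, their difference has mean zero and variance at most $d_j$, which accounts for the second term. ∎

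**Lemma 5.** *Let $\{z_t\}$ be as in Section A.1.5, and let $A_T$ be its sample autocovariance at lag $k$. For every integer $L$ and all sufficiently large $T$, $A_T$ has a $C^L$ density $p_T$ with*
$$
\max_{l\le L}\sup_{|u|\le1/2}|p_T^{(l)}(u)|\le C.
$$

*Proof.* The statistic $A_T$ is a quadratic form in the standard normal vector $e=(e_{1-k},\dots,e_T)$. By the Cauchy–Schwarz inequality, $|A_T|\le4|e|^2/(T-k)$. Its eigenvalues $\ell_j$ therefore satisfy $|\ell_j|\le C/T$, while $\sum_j\ell_j=EA_T\to1$. Consequently, for some $c>0$ and all large $T$, at least $cT$ eigenvalues exceed $c/T$.

Put $\theta:=\sqrt T$ and take $T$ large enough that $|2\theta\ell_j|\le1/2$ for every $j$. The Laplace transform $M(z):=Ee^{-zA_T}=\prod_j(1+2z\ell_j)^{-1/2}$ then satisfies
$$
\log M(\theta)\le-\theta\sum_j\ell_j+2\theta^2\sum_j\ell_j^2\le-\tfrac34\theta+C,
$$
$$
|M(\theta+\mathrm it)|\le M(\theta)\prod_j(1+t^2\ell_j^2)^{-1/4}\le M(\theta)(1+c^2t^2/T^2)^{-cT/4}.
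$$
For large $T$, Fourier inversion of the measure $e^{-\theta u}\Pr(A_T\in du)$ gives
$$
p_T(u)=\frac1{2\pi}\int e^{(\theta+\mathrm it)u}M(\theta+\mathrm it)\,dt,
$$
and we may differentiate $L$ times under the integral. For $|u|\le1/2$ and $l\le L$,
$$
|p_T^{(l)}(u)|\le Ce^{-\theta/4}\int(\theta+|t|)^l(1+c^2t^2/T^2)^{-cT/4}\,dt\le CT^{l+1}e^{-\sqrt T/4},
$$
which is bounded in $T$. ∎
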